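# A Short Termination Proof for the Bundle Enrichment Method with Checked Null Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bundle Enrichment Method (BEM-DC) of Gaudioso, Taheri, Bagirov and Karmitsa minimizes a difference of two finite convex functions on $\mathbb{R}^n$. A short proof of its finite termination is given. The objective is assumed to be bounded below, which is weaker than the original assumption of a bounded level set. As in the original proof, the proximity parameters stay away from zero, and null steps are made only at points that fail the descent test. An example shows that the printed pseudocode needs one added check to enforce the last condition. The new proof uses no duality, no Lipschitz constants, no bound on subgradients, and no convergence of subproblem values. Null steps are handled by the supremum of the cutting-plane models, and serious steps by comparison with the zero displacement.

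**Keywords:** DC optimization; bundle method; null step; finite termination; Dini's theorem

## 1. Introduction

Many nonconvex optimization problems can be written as

$$\min_{x\in\mathbb{R}^n} f(x),\qquad f=f_1-f_2, \tag{1}$$

with convex, possibly nonsmooth, components $f_1,f_2:\mathbb{R}^n\to\mathbb{R}$. Bundle methods for this difference of convex (DC) problem replace one or both components by cutting-plane models; see, for instance, [1–5]. The BEM-DC method of Gaudioso, Taheri, Bagirov and Karmitsa [1] divides past information between the two models. When no descent is found, it temporarily enriches the model of $f_1$ alone.

The main result of [1], Theorem 1 there, states that the method stops after finitely many iterations if the level set $\{x: f(x)\le f(x_1)\}$ of the starting point is bounded. To our knowledge, no other proof has been published. The proof in [1] first bounds the search directions through quadratic programming duality and Lipschitz constants. It then shows that the optimal values of the subproblems converge, extracts a convergent subsequence of directions, and passes to the limit in two cut inequalities.

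The known arguments that cuts cannot be added forever fall into three groups:

- The first group follows the optimal value of the proximal subproblem, which increases during null steps, and combines this with a bound on the subgradients [6–9]. The proof in [1] is of this kind.
- The second group shows that trial points with a large model error are separated from each other, so that a compact set holds only finitely many of them. The idea goes back to the cutting-plane method [10], and a recent quantitative version for smooth DC problems is given in [11]. The separation comes from a bound on slopes or curvature.
- The third group, found in multistage stochastic programming, uses the fact that the lower models increase and have a common Lipschitz constant [12,13]. It is the closest in spirit to our treatment of null steps.

The proof given here needs none of these bounds. It rests on two observations:

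- During an endless run of null steps, the convex models increase to a finite convex function $M$. Every model lies a fixed amount below $M$ at its own proximal point. This is excluded by the nested compact sets familiar from the proof of Dini's theorem [14] (Theorem 7.13).
- The computed displacement is at least as good as the zero displacement. This standard inequality already gives a fixed decrease of $f$ at each serious step, so the directions need no uniform bound.

As a result, the bounded level set can be replaced by the assumption that $f$ is bounded below. We keep the lower bound on the proximity parameters used in [1].

One point in the statement of the method needs care. The proof in [1] takes for granted that every null step is made at a point failing the descent test. The printed pseudocode does not enforce this, and read literally it can cycle on $f(x)=|x|$. We therefore include the missing check. It alters no run having the property assumed in [1].

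Section 2 fixes the notation, and Section 3 defines the models. The algorithm is stated in Section 4, and its termination is proved in Section 5. Section 6 concludes.

## 2. Notations and Background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a convex function $g:\mathbb{R}^n\to\mathbb{R}$ and $\varepsilon\ge0$, let

$$\partial_\varepsilon g(x)=\{\xi: g(z)\ge g(x)+\langle\xi,z-x\rangle-\varepsilon\ \text{ for all } z\in\mathbb{R}^n\},$$

and let $\partial g=\partial_0 g$. The termination proof uses two textbook facts:

- a finite convex function on $\mathbb{R}^n$ is continuous [15] (Corollary 10.1.1);
- a decreasing sequence of nonempty compact sets has a common point [14] (Theorem 2.36).

Let $x_k$ be the current iterate. Given a point $y$ and a subgradient $\xi\in\partial f_i(y)$, the *cut of $f_i$ at $y$* is the affine function

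$$d\mapsto f_i(y)+\langle\xi,x_k+d-y\rangle-f_i(x_k).$$

It is at most $f_i(x_k+d)-f_i(x_k)$ for all $d$, with equality at $d=y-x_k$. The negative of its value at $d=0$ is its *linearization error*.

## 3. The Model Functions

We recall the models of [1]. At outer iteration $k$, the bundle holds the iterates $x_j$, $j\le k$, and subgradients $\xi_{i,j}\in\partial f_i(x_j)$, $i=1,2$. Let $\alpha^k_{i,j}$ be the corresponding linearization errors, and put

$$J_1^k=\{j\le k:\alpha^k_{1,j}\le\alpha^k_{2,j}\},\qquad J_2^k=\{j\le k:\alpha^k_{1,j}\ge\alpha^k_{2,j}\}.$$

Both errors vanish for $j=k$, so $k$ belongs to both sets. Nothing else about these sets will be used.

At inner iteration $l$, there is also a temporary bundle with the cuts of $f_1$ at the earlier null points $y_1,\dots,y_{l-1}$. Let $h^k_{1,l}$ be the maximum of these cuts and of the cuts of $f_1$ at $x_j$, $j\in J_1^k$. Let $h_2^k$ be the maximum of the cuts of $f_2$ at $x_j$, $j\in J_2^k$. The method uses a DC model and a convex model:

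$$h_l^k(d)=h^k_{1,l}(d)-h_2^k(d),\qquad m_l^k(d)=h^k_{1,l}(d)-\langle\xi_{2,k},d\rangle .$$

Since $k\in J_1^k\cap J_2^k$, both models vanish at $d=0$, and $h_l^k\le m_l^k$.

Define the finite convex function

$$\varphi^k(d)=f_1(x_k+d)-f_1(x_k)-\langle\xi_{2,k},d\rangle .$$

The properties of cuts give

$$m_l^k\le m_{l+1}^k\le\varphi^k,\qquad m_{l+1}^k(y_l-x_k)=\varphi^k(y_l-x_k), \tag{2}$$

and the subgradient inequality for $f_2$ gives

$$\varphi^k(d)\ge f(x_k+d)-f(x_k)\quad\text{for all } d. \tag{3}$$

For either model $h\in\{h_l^k,m_l^k\}$ and a proximity parameter $\delta_k>0$, the displacement $d$ and the predicted change $v$ are

$$d\in\operatorname*{arg\,min}_{z\in\mathbb{R}^n}\Big\{h(z)+\frac{\delta_k}{2}\|z\|^2\Big\},\qquad v=h(d). \tag{4}$$

A minimizer exists because $h$ is continuous and piecewise affine. For $h=m_l^k$, this pair is denoted by $(d^k_{l,j_0},v^k_{l,j_0})$ in [1], where $v$ is written in dual form. Comparing $d$ with $z=0$ in (4), we obtain

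$$v+\frac{\delta_k}{2}\|d\|^2\le 0. \tag{5}$$

## 4. The BEM-DC Algorithm

The steps below are numbered as in [1]. The sentence in square brackets is the only addition. Any rule giving $\delta_k\ge\delta_{\min}$ is allowed, including the update rule of [1].

**Algorithm 1 (BEM-DC with checked null steps).**

Fix $\eta,\theta,\delta_{\min}>0$ and $\mu,\sigma_1,\sigma_2\in(0,1)$. Take $x_1\in\mathbb{R}^n$ and $\xi_{i,1}\in\partial f_i(x_1)$, $i=1,2$, and put $k=1$.

*Outer iteration.* Empty the temporary bundle, choose $\delta_k\ge\delta_{\min}$, and put $l=1$, $i_{\rm ds}=0$. Steps 1–7 form the *inner iteration*.

- **Step 1** (Direction). Compute $(d,v)$ from (4), using $h=h_l^k$ if $i_{\rm ds}=0$ and $h=m_l^k$ if $i_{\rm ds}=1$.
- **Step 2** (Stopping test). Stop if $v\ge-\eta$.
- **Step 3.** Put $t=1$.
- **Step 4** (Descent test). Go to Step 8 if
$$f(x_k+td)-f(x_k)<t\mu v. \tag{6}$$
- **Step 5** (Backtracking). Multiply $t$ by $\sigma_1$ if $i_{\rm ds}=0$, and by $\sigma_2$ otherwise. If now $t\|d\|>\theta$, return to Step 4. If not, and $i_{\rm ds}=0$, put $i_{\rm ds}=1$ and return to Step 1. In the remaining case, continue with Step 6.
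- **Step 6** (Null step). [If (6) holds for the current $t$, go to Step 8.] Put $y_l=x_k+td$ and compute a subgradient of $f_1$ at $y_l$.
- **Step 7** (Enrichment). Add the cut of $f_1$ at $y_l$ to the temporary bundle, increase $l$ by one, put $i_{\rm ds}=0$, and return to Step 1.
- **Step 8** (Serious step). Put $x_{k+1}=x_k+td$ and compute $\xi_{i,k+1}\in\partial f_i(x_{k+1})$, $i=1,2$.
- **Step 9** (Update). Form $J_1^{k+1}$ and $J_2^{k+1}$, increase $k$ by one, and begin a new outer iteration.

**Remark 1.** The proof of Lemma 2 in [1] starts from the assertion that (6) fails at every null point. The bracketed check guarantees exactly this. Any run of the printed algorithm for which the assertion holds is also a run of Algorithm 1, since the check is then never triggered.

Without the check, the assertion can fail, because Step 5 reduces $t$ after the last test. Termination can then fail too.

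**Example 1.** Let $f_1(x)=|x|$, $f_2=0$ and $x_1=0.5$. Take the parameters used in [1]: $\eta=10^{-7}$, $\theta=0.5$, $\mu=\sigma_1=0.2$, $\sigma_2=0.4$ and $\delta_1=|\xi_{1,1}-\xi_{2,1}|=1$. Both models equal $z\mapsto z$, so $d=v=-1$. In both line searches, (6) fails at $t=1$ and the reduced step satisfies $t|d|\le\theta$. Hence Step 6 is reached with $t=0.4$. If the check is omitted, then $y_1=0.1$, and the new cut is again $z\mapsto z$. The models are unchanged, and the inner iteration repeats forever.

## 5. Termination Property of the Algorithm

We treat the inner iteration first. No assumption on $f$ beyond (1) is needed for it.

**Lemma 1.** *For every $k$, the inner iteration of Algorithm 1 ends after finitely many steps, either at Step 2 or with a serious step.*

**Proof.** Each line search is finite, since $t$ decreases geometrically, and there are at most two line searches for each $l$. An endless inner iteration therefore makes a null step for every $l\ge1$. Suppose that this happens. Omit the superscript $k$, and let $d_l,v_l,t_l$ be the values of $d,v,t$ at the $l$-th null step. Step 6 is reached only with $i_{\rm ds}=1$, so $v_l=m_l(d_l)<-\eta$.

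Put $M=\sup_l m_l$. This function is convex, and $M(0)=0$. By (2), it is finite, and hence continuous. Using in turn convexity with $0<t_l\le1$, then (2), (3), and the failure of (6), we get

$$t_lM(d_l)\ \ge\ M(t_ld_l)\ =\ \varphi(t_ld_l)\ \ge\ f(x_k+t_ld_l)-f(x_k)\ \ge\ t_l\mu v_l .$$

Thus $M(d_l)-m_l(d_l)\ge(\mu-1)v_l>(1-\mu)\eta$. Together with (5), this shows that $d_l$ belongs to

$$K_l=\Big\{z:\ m_l(z)+\frac{\delta_k}{2}\|z\|^2\le0,\quad m_l(z)\le M(z)-(1-\mu)\eta\Big\}.$$

The set $K_l$ is closed, and it is bounded because $m_l$ has an affine minorant. Also $K_{l+1}\subset K_l$, since $m_l\le m_{l+1}$. Hence some point $z$ lies in every $K_l$. At this point, $M(z)=\sup_l m_l(z)\le M(z)-(1-\mu)\eta$, which is impossible. □

The main result now follows from (5).

**Theorem 1.** *Let $f$ be bounded below. From any starting point $x_1\in\mathbb{R}^n$, Algorithm 1 stops at Step 2 after finitely many steps. The number of serious steps is at most $(f(x_1)-\inf f)/(\mu c)$, where*

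$$c=\sigma\min\Big\{\eta,\ \theta\sqrt{\eta\,\delta_{\min}/2}\Big\},\qquad\sigma=\min\{\sigma_1,\sigma_2\}.$$

**Proof.** Consider a serious step with data $d,v,t$. Step 4 is entered only with $t=1$ or $t\|d\|>\theta$, and at most one further reduction precedes Step 8. Therefore

$$t\ge\sigma\qquad\text{or}\qquad t\|d\|\ge\sigma\theta. \tag{7}$$

Step 2 gives $|v|>\eta$, and (5) gives $|v|\ge\delta_{\min}\|d\|^2/2$. Multiplying these inequalities yields $|v|\ge\|d\|\sqrt{\eta\,\delta_{\min}/2}$. Hence $t|v|\ge c$ in both cases of (7). By (6), each serious step lowers $f$ by more than $\mu c$, which proves the bound on their number. By Lemma 1, the last outer iteration ends at Step 2. □

**Remark 2.** If $\{x:f(x)\le f(x_1)\}$ is bounded, as assumed in [1], then it is compact and the continuous function $f$ is bounded below. Theorem 1 thus contains Theorem 1 of [1], with null steps understood as in Remark 1.

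**Remark 3.** The result does not depend on how the condition of Remark 1 is enforced. Instead of adding the check, one may take the null point at the last tested step size, or compare $t\|d\|$ with $\theta$ before reducing $t$. In both variants, null points fail (6) and serious steps satisfy (7), so the proofs apply unchanged.

The proofs also describe the pseudocode with no correction at all. For $f$ bounded below, it makes finitely many serious steps, since (7) still holds. It also makes finitely many null steps at points failing (6). Otherwise, in the last outer iteration, infinitely many of the nested sets $K_l$ would be nonempty, and hence all of them would be. So the uncorrected method can run forever only as in Example 1, by eventually making all its null steps at points that would have passed the test.

For completeness, we show that the final point is approximately critical. This estimate is obtained in [1] (Section 4) from the dual subproblem, and it plays no role in Theorem 1.

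**Proposition 1.** *If Algorithm 1 stops at $x_k$, then some $\xi\in\partial_\eta f_1(x_k)$ satisfies $\|\xi-\xi_{2,k}\|\le\sqrt{2\delta_k\eta}$.*

**Proof.** Let $m=m_l^k$ be the final convex model, and let $e$ minimize $m+\frac{\delta_k}{2}\|\cdot\|^2$. The model used in the last Step 1 is at most $m$, so $m(e)+\frac{\delta_k}{2}\|e\|^2\ge v\ge-\eta$. Optimality of $e$ gives $-\delta_ke\in\partial m(e)$. Hence, for all $z$,

$$\varphi^k(z)\ge m(z)\ge m(e)-\delta_k\langle e,z-e\rangle\ge-\eta+\frac{\delta_k}{2}\|e\|^2-\delta_k\langle e,z\rangle .$$

It follows that $\xi=\xi_{2,k}-\delta_ke$ lies in $\partial_\eta f_1(x_k)$. Taking $z=0$ gives $\|\delta_ke\|^2\le2\delta_k\eta$. □

## 6. Conclusions

BEM-DC terminates on every DC function that is bounded below on $\mathbb{R}^n$, provided that the proximity parameters stay away from zero and null steps are made at points failing the descent test. The proof uses only the elementary relations (2), (3) and (5), continuity of finite convex functions, and one intersection of compact sets. It also bounds the number of serious steps without any Lipschitz constant.

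The argument gives no bound on the number of null steps. It relies on finite dimension and on keeping all temporary cuts until the next serious step, as BEM-DC does. For complexity estimates, or for variants that aggregate cuts, quantitative techniques such as those of [8,9] remain the appropriate tool.
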